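# RANK COMPLETION FOR EXACT OFF-POLICY CALIBRATION OF BEST-OF-M POLICIES AT THE OPTIMAL BUDGET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Candidate completion turns logged episodes into exact trajectories of a best-of-$M$ policy without evaluating action probabilities. Over $H$ steps it spends about $M^H$ episodes on each trajectory. We introduce rank completion, which is exact under the same assumptions and, with high probability, needs only $(Me^{-1+1/M})^{H+o(H)}$ episodes. For best-of-two selection, the base falls from $2$ to about $1.213$. The expected number of sampler calls per episode is bounded independently of the horizon. For a fixed number of trajectories and a fixed failure probability, the numbers of episodes and of sampler calls are both optimal up to constant factors. This holds even against approximate procedures that may synthesize trajectories. We also determine the optimal exponent for every fixed number of competitors per state, and the optimal budget for calibrating a prediction bound to a prescribed accuracy.

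## 1 INTRODUCTION

A controller that executes the best of several sampled actions makes different prediction errors from the policy that collected its data. To calibrate its predictions, we would like trajectories drawn from the controller itself. Often we have only a log and the ability to sample the logging policy again.

Anonymous (2026) showed that this access is enough. Their *candidate completion* (CC) lets each logged action compete with $M-1$ fresh ones and keeps an episode that wins every competition. Their Theorem 1 states that the kept episodes are exact target trajectories. Under pure selection, the fraction kept is $M^{-H}$. A log much smaller than $M^H$ therefore yields no trajectory with high probability, and their weighted calibration rule has the same threshold. We show that an exponentially smaller log suffices, and we determine how small it can be.

**The key idea.** Record the rank of the logged action in a larger pool of competitors. The ranks give an unbiased trajectory weight whose *distribution is known*, whatever the environment and the behavior policy are. Greedy rejection sampling (Harsha et al., 2010) can run on this information. Its typical waiting time follows the weight of a typical target trajectory, which is far below the largest weight. We enlarge the pools along the episode, so that ranks lose only a constant factor against exact probability ratios. We also abandon low-weight episodes early, so that large pools are rarely drawn.

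**A simple example.** Consider best-of-two selection. With one competitor, a step has weight $0$ or $2$, and every usable episode has weight $2^H$. With two competitors, the weight is the number of them that the logged action beats. Under the target, this number is $1$ with probability $1/3$ and $2$ with probability $2/3$. A typical target trajectory now has weight about $2^{2H/3}\approx1.587^H$. Three competitors give $1.455^H$, and growing pools give $(2/\sqrt e)^H\approx1.213^H$. Each base is optimal for its pool size.

**Contributions.** **Sampling:** we produce exact, independent target trajectories from exponentially fewer episodes with high probability, at the same mean episode cost as CC (Theorem 1). Mixtures, ties and early termination are covered. **Calibration:** finite-sample coverage is retained on the smaller log (Theorem 2). **Optimality:** we prove matching lower bounds for episodes and sampler calls (Theorem 3), for each pool size (Theorem 4), and for calibration (Theorem 5).

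## 2 RELATED WORK

**Evaluating policies that select actions.** The closest work is Anonymous (2026), whose setting we adopt. That paper and Schweisthal et al. (2026) both obtain unbiased weights by averaging competitions over a shared pool. The latter uses them to estimate one-step policy values. Our step weight is their pooled weight with ties broken at random. The quantity $\log M-1+1/M$ is the familiar upper bound on the KL divergence of a best-of-$M$ policy (Beirami et al., 2025).

**Sampling with a known probability ratio.** Greedy rejection sampling is due to Harsha et al. (2010). Flamich and Theis (2023) extend it to general spaces. They show that its mean runtime is the supremum of the ratio, while its mean log-runtime is at most the KL divergence plus a constant. Chatterjee and Diaconis (2018) identify the exponential of the KL divergence as the sample size for importance sampling, and Block and Polyanskiy (2023) analyze approximate rejection sampling. These results suggest the exponent we obtain. The greedy sampler, however, needs the ratio and its tail integrals, and our setting supplies neither. These works also do not address the number of sampler calls.

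**Calibrating under a distribution change.** Weighted conformal prediction is due to Tibshirani et al. (2019). Wang and Goel (2026) and Pournaderi (2026) study clipped weights. Our weighted rule uses clipping too. Here the discarded mass can be computed exactly even though the ratio is unknown.

**Other tools.** Abandoning a low-weight path without bias is Russian roulette, or rejection control (Liu et al., 1998). The first estimate in Equation (13) is standard in finite-blocklength information theory (Polyanskiy et al., 2010). Our lower bounds use a construction of Gravin et al. (2023) that makes numerical values no more informative than their order.

## 3 PROBLEM SETUP

**Available data.** Independent episodes are generated by a behavior policy $\mu$. A trajectory $\tau$ lists the states $S_t$, actions $A_t$ and rewards of the first $H$ steps, padded after termination. A *sampler call* at state $s$ returns a fresh draw from $\mu(\cdot\mid s)$. Action probabilities and dynamics are unknown, and no new action can be executed.

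**The target policy.** Fix a known score $g(s,a)$, an integer $M\ge2$ and $\epsilon\in(0,1]$. With probability $\epsilon$, the target $\pi$ draws $M$ behavior actions and executes a highest-scoring one, breaking ties uniformly. Otherwise it follows $\mu$. Both policies act in the same environment from the same initial distribution. Write $P_\pi^H$ for the target trajectory law and $C=1+\epsilon(M-1)$. CC keeps each episode with probability $C^{-H}$.

**The prediction.** A fixed predictor $G$ of an outcome $Y_H$ has error $E(\tau)=G(S_0,A_0)-Y_H(\tau)$. Let $F$ be its distribution function under the target, with $F(+\infty)=1$. The lower bound $G-q$ covers a fraction $F(q)$ of target outcomes.

**The scale of the problem.** Define
$$\ell(u)=1-\epsilon+\epsilon Mu^{M-1},\qquad \Lambda(u_0,\dots,u_{H-1})=\prod_{t<H}\ell(u_t).$$
Let $P$ be uniform on $[0,1]^H$, and let $Q$ have density $\Lambda$. For $p\in(0,1)$, define $B(p)$ by $Q(\Lambda>B(p))=p$. With $\Phi$ the standard normal distribution function, put
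$$D=\int_0^1\ell\log\ell,\qquad \sigma^2=\int_0^1\ell\,(\log\ell-D)^2,\qquad L_H(p)=e^{HD+\sigma\sqrt H\,\Phi^{-1}(1-p)}. \tag{1}$$
The function $\ell$ is a strictly increasing density bounded by $C$. Hence $0<D<\log C$, $\sigma>0$ and $\rho:=\int_0^1\sqrt\ell<1$. For $\epsilon=1$,
$$D=\log M-1+1/M,\qquad \sigma=1-1/M,\qquad \rho=2\sqrt M/(M+1).$$
As $\epsilon\to0$ with $M$ fixed, $D$ has order $\epsilon^2$, whereas $\log C$ has order $\epsilon$.

Asymptotic notation below refers to $H\to\infty$. Its constants may depend on the other fixed parameters, but not on the environment, the behavior policy or the score.

## 4 RANK COMPLETION

The method ranks each logged action, compares the resulting episode weight with a rising threshold, and calibrates on the output.

### 4.1 Rank the logged action in a growing pool

At an active step $t$, draw $R_t=(M-1)(t+1)(t+2)$ competitors. Order them and the logged action by score, breaking ties with independent uniform keys. Let $b_t$ count the competitors below the logged action. At a padded step, draw $b_t$ uniformly from $\{0,\dots,R_t\}$. For $R\ge M-1$, define
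$$w_R(b)=1-\epsilon+\epsilon M\binom{b}{M-1}\Big/\binom{R}{M-1}. \tag{2}$$
Let $\lambda=1/(H(H+1))$. Round $w_{R_t}(b_t)$ at random, preserving its mean, to a neighboring point of the grid $\{0\}\cup\{Ce^{-j\lambda}:j=0,1,\dots\}$. Values on the grid are unchanged. Call the result $W_t$.

Starting from $X_0=1$, update the running weight by
$$X_{t+1}=\begin{cases}X_tW_t,&X_tW_t\ge1/2,\\ \tfrac12\,\mathrm{Bernoulli}(2X_tW_t),&X_tW_t<1/2.\end{cases} \tag{3}$$
Stop drawing competitors once the weight is zero. The episode weight is $X=X_H\in[0,C^H]$.

**Why its distribution is known.** The ranks are independent and uniform in every environment (Appendix A.1). Thus
$$h(x)=\mathbb E(X-x)_+$$
depends only on $M,\epsilon,H$. Every nonzero running weight is at least $1/2$ and has the form $C^ie^{-j\lambda}$ or $\frac12C^ie^{-j\lambda}$, with $0\le i\le H$. A forward recursion therefore computes the law of $X$ in a number of arithmetic operations polynomial in $M$ and $H$. The rounding serves only this purpose.

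### 4.2 Retain trajectories against a rising threshold

Set $c_0=0$ and $c_{j+1}=c_j+h(c_j)$.

> **Algorithm 1: Rank completion**
>
> 1. Set $j=0$.
> 2. Read the next episode and compute its weight $X$ by Equation (3).
> 3. Draw $V$ uniformly from $[c_j,c_{j+1}]$.
> 4. If $X>V$, output the trajectory and return to step 1. Otherwise increase $j$ by one and return to step 2.

Let $T_m$ be the number of episodes read up to the $m$th output.

**Theorem 1 (Exact target trajectories).** *Run on a stream of episodes as in Section 3, Algorithm 1 outputs an infinite sequence of independent trajectories with law exactly $P_\pi^H$. Moreover, $\mathbb ET_m=mC^H$, and for all integers $m,n\ge1$ and all $p\in(0,1)$,*
$$\Pr(T_m>n)\le e\,m\left(\frac{B(p)}n+2p\right). \tag{4}$$
*The expected number of sampler calls per episode is at most $3(M-1)/(1-\rho)^3$ for every $H$. For $\epsilon=1$ and $\delta\in(0,1)$, we have $\Pr(T_m\le n)\ge1-\delta$ whenever*
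$$n\ge\frac{6m}{\delta}\,\big(Me^{-1+1/M}\big)^H\exp\!\Big((1-1/M)\sqrt{2H\log(11m/\delta)}\Big). \tag{5}$$

**Proof idea and data budget.** The probability of reaching a threshold interval equals its length. A trajectory is therefore output in proportion to its weight. The growing pools keep the tail of that weight within absolute constants of the tail of $\Lambda$. Appendices A.1–A.3 give the proof. For fixed $m$ and $\delta$, Equation (5) asks for $e^{HD+O(\sqrt H)}$ episodes. On a log of that size, CC keeps even one episode with probability at most $nC^{-H}=e^{-\Omega(H)}$.

**What is given up.** Conditional on their number, the episodes kept by CC remain target samples. Our waiting times depend on the outputs, so one must not condition on the number found in a finite log.

Some such change is necessary. Take uniform actions on $[0,1]$, the score $g(s,a)=a$ and no termination. Suppose $K$ of $n$ episodes are kept and are target-distributed given $K$. Counting kept episodes with action vector in $A$ gives $\mathbb E[K]\,Q(A)\le nP(A)$. Shrinking $A$ to the corner $(1,\dots,1)$ forces $\mathbb EK\le nC^{-H}$.

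### 4.3 Calibrate from a log of fixed size

**Order statistics.** Fix $m$ in advance. Record the errors of the first $m$ outputs, entering $+\infty$ for any output still missing when the log ends. Let $q_j$ be the $j$th smallest entry, with $q_j=+\infty$ for $j>m$.

**Weights.** Alternatively, fix a cap $x>0$ with $\beta:=h(x)<\alpha$, where $\alpha\in(0,1)$ is the allowed miscoverage. Give episode $i$ its error $E_i$ and the weight $\omega_i=\min(X^{(i)},x)$. Let $q_{\rm w}$ be the smallest $y$ such that
$$\sum_{i=1}^n\omega_i\mathbf 1\{E_i\le y\}\ge\frac{1-\alpha}{1-\beta}\Big(\sum_{i=1}^n\omega_i+x\Big), \tag{6}$$
or $+\infty$ if there is none. The rule of Anonymous (2026) reserves weight $C^H$ for the future observation. Equation (6) reserves only $x$.

**Theorem 2 (Calibrated prediction).** *The following hold for every log size.*

1. *If $j=\lceil(m+1)(1-\alpha)\rceil$, then $\mathbb EF(q_j)\ge1-\alpha$.*
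2. *If $\Pr(\mathrm{Binomial}(m,1-\alpha)\ge j)\le\delta$, then $\Pr(F(q_j)\ge1-\alpha)\ge1-\delta$.*
3. *$\mathbb EF(q_{\rm w})\ge1-\alpha$.*

**Why the bounds cover.** Missing outputs can only raise an order statistic. Clipping removes exactly $\beta$ of the target mass, and Equation (6) compensates for it. Appendix A.4 gives the proof. For $j\le m$, Theorem 1 bounds the probability that $q_j$ is infinite.

## 5 OPTIMAL BUDGETS

A *procedure* knows $M,\epsilon,H,g$ and the definition of the error. It may inspect the whole log, make sampler calls adaptively, and compute without restriction. Its guarantee must hold for every instance of Section 3.

An *$(m,\delta)$-sampler* is a procedure that returns $m$ trajectories whose joint law is within total variation $\delta$ of $(P_\pi^H)^{\otimes m}$. The outputs need not come from the log. An exact algorithm that finishes within its budget with probability $1-\delta$ gives such a sampler.

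### 5.1 Episodes and sampler calls

**Theorem 3 (Optimal sampling budget).** *Fix $M,\epsilon,m$ and $\delta\in(0,1)$, and let $p=1-(1-\delta)^{1/m}$.*

1. *With probability at least $1-\delta$, Algorithm 1 produces $m$ trajectories using $O(L_H(p))$ episodes and $O(L_H(p))$ calls.*
2. *Every $(m,\delta)$-sampler using at most $n$ episodes and $k$ calls has $\min(n,k)=\Omega(L_H(p))$. The bound on $n$ holds even if $\mu$ is known.*

*In addition, for all $M,\epsilon,H,m$ and $\delta\in(0,1/4)$, every such sampler satisfies*
$$\min(n,k+m)\ge\tfrac38\,m\,B(4\delta/m). \tag{7}$$

Thus neither exactness nor the absence of action probabilities costs more than a constant factor in episodes. An arbitrarily large log does not reduce the order of the number of calls. Equation (7) also covers $m$ and $M$ that grow with $H$. It should be compared with the sufficient size $(6m/\delta)B(\delta/(11m))$ from Equation (4).

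### 5.2 A fixed number of competitors per state

Let $n_R(H)$ be the fewest episodes needed by an $(m,\delta)$-sampler that makes at most $R$ calls at a state for each occurrence of that state in the log.

**Theorem 4 (Optimal exponent for each pool size).** *Fix $M,\epsilon,m,R$ and $\delta\in(0,1)$. If $R<M-1$, no number of episodes suffices once $H$ is large. If $R\ge M-1$, then*
$$\lim_{H\to\infty}\frac{\log n_R(H)}H=D_R:=\frac1{R+1}\sum_{b=0}^Rw_R(b)\log w_R(b),$$
*and an exact algorithm attains this exponent. Furthermore, $D_R>D$, and $D_R\to D$ as $R\to\infty$.*

Under pure selection, $D_{M-1}=\log M$. CC therefore has the best exponent for its own pool size. No fixed pool reaches $D$, although Theorem 1 reaches it with a bounded average number of calls.

### 5.3 Calibration to a prescribed accuracy

Coverage alone can be met by an uninformative bound, so we also limit overcoverage.

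**Theorem 5 (Optimal calibration budget).** *Fix $M,\epsilon$, $0<\xi<\alpha<1$ and $\delta\in(0,1/2)$. Consider procedures whose output $q$ satisfies*
$$\Pr\big(1-\alpha\le F(q)\le1-\alpha+\xi\big)\ge1-\delta \tag{8}$$
*whenever $F$ is continuous. The least number of episodes and the least number of calls are both $\Theta(\sqrt H\,L_H(\xi))$. The rule in Equation (6), with a suitable cap and with $\alpha-H^{-1/2}$ in place of $\alpha$, attains both at once.*

At this budget, both rules of Anonymous (2026) return $+\infty$ with probability tending to one. Their ordinary rule needs a kept episode. Their weighted rule needs mean-one weights that sum to at least $C^H(1-\alpha)/\alpha$.

## 6 CONCLUSION

Ranks supply unbiased weights with a known distribution. This lowers the exponent of exact sampling and calibration from $\log C$ to $D$, and the resulting budgets are optimal up to constants. The optimality is in the worst case over instances. Particular environments, such as those with frequent ties, short episodes or recurring states, may admit cheaper methods. We have not optimized the constants, and CC may be cheaper at short horizons.

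## A PROOFS

For the analysis, generate $b_t$ and $W_t$ at every step, including steps after abandonment. Write $\Pi_t=\prod_{j<t}W_j$.

### A.1 Why the weight is unbiased and has a known law

**Idea.** The logged action and its competitors are exchangeable given the past.

**The ranks.** The joint law of a trajectory and its ranks is unchanged if the competitors are drawn when each action is taken. Condition on the history through $S_t$, including earlier ranks. At an active step, the $R_t+1$ score–key pairs are i.i.d. and almost surely distinct, so $b_t$ is uniform. At a padded step it is uniform by construction. The ranks are therefore independent, and so are the $W_t$. Summing Equation (2) over $b$ gives $\mathbb EW_t=1$.

**The step weights.** The binomial ratio in Equation (2) is the fraction of $(M-1)$-subsets of competitors that the logged action beats. Fix one subset, and let $A^*$ be the winner among it and $A_t$. By symmetry, for bounded $f$,
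$$M\,\mathbb E[f(A_t)\mathbf 1\{A_t\text{ wins}\}\mid S_t]=\mathbb E[f(A^*)\mid S_t].$$
This is the completion identity of Anonymous (2026). Averaging over subsets and over the rounding gives $\mathbb E[W_t\mid S_t,A_t]=(d\pi/d\mu)(A_t\mid S_t)$ at active steps. Given $\tau$, the $W_t$ are independent, and padded steps have mean one. Hence $\mathbb E[\Pi_H\mid\tau]$ is the target-to-behavior trajectory ratio.

**Abandonment.** Let $Z_0=1$, $Z_{t+1}=\max(Z_tW_t,1/2)$ and $Z=Z_H$. A live episode survives step $t$ with probability $Z_tW_t/Z_{t+1}$. These probabilities telescope. Given $\tau$ and all step weights, $X_t$ equals $Z_t$ with probability $\Pi_t/Z_t$ and is zero otherwise.

Let $\Pr_*$ be the law obtained by weighting with $\Pi_H$. Under $\Pr_*$, the $W_t$ are positive and independent. For every trajectory event $\mathcal A$ and every $f$ with $f(0)=0$, we have shown
$$\mathbb E[X\mathbf 1\{\tau\in\mathcal A\}]=P_\pi^H(\mathcal A),\qquad \mathbb Ef(X)=\mathbb E_*[f(Z)/Z]. \tag{9}$$

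### A.2 Why the rising threshold is exact

**Idea.** This is the argument for greedy rejection sampling, applied to an episode together with its auxiliary randomness.

We show by induction that $\Pr(T_1>j)=h(c_j)=c_{j+1}-c_j$. For $j=0$, this is $\mathbb EX=1$. If it holds at $j$, independence of the next episode gives
$$\Pr(T_1=j+1,\ \text{output}\in\mathcal A)=\mathbb E\Big[\mathbf 1\{\tau\in\mathcal A\}\int_{c_j}^{c_{j+1}}\mathbf 1\{X>v\}\,dv\Big].$$
When $\mathcal A$ is the whole space, the right side is $h(c_j)-h(c_{j+1})$. This completes the induction.

Since $c_{j+1}=\mathbb E\max(X,c_j)$, the levels increase to a limit $c_\infty\le C^H$ with $h(c_\infty)=0$. The value $X=C^H$ has positive probability, so $c_\infty=C^H$. Summing the display over $j$ and using Equation (9) shows that the output has law $P_\pi^H$. Also, $\mathbb E\min(T_1,n)=c_n$ and $\mathbb ET_1=C^H$. The algorithm restarts on unread episodes, so successive pairs of output and waiting time are i.i.d.

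Fix $x\ge0$ and put $d_j=\max(c_j,x)$. Then $c_{j+1}\le d_j+h(d_j)\le d_j+h(x)$, so $c_n\le x+nh(x)$. Consequently,
$$\Pr(T_m>n)\le\frac{\mathbb E\min(T_m,n)}n\le\frac{mc_n}n\le m\Big(\frac xn+h(x)\Big). \tag{10}$$

### A.3 Why few competitors suffice

**Idea.** The errors from finite pools are summable, and survival decays geometrically.

**Step 1: compare ranks with exact ratios.** To study the law of the weights, we may write $b_t=\lfloor(R_t+1)U_t\rfloor$ with $U\sim P$. Since
$$\binom b{M-1}\Big/\binom R{M-1}\le(b/R)^{M-1},$$
we have $w_R(\lfloor(R+1)u\rfloor)\le e^{(M-1)/R}\ell(u)$ for $u\in[0,1)$. Including the rounding,
$$W_t\le e^{a_t}\ell(U_t),\qquad a_t=\frac1{(t+1)(t+2)}+\lambda,\qquad \sum_{t<H}a_t=1. \tag{11}$$
Thus $\Pi_H\le e\Lambda(U)$ under this coupling.

**Step 2: bound the effect of abandonment.** Let $\mathcal G=\{\min_{t\le H}\Pi_t\ge1/2\}$. On this event $Z=\Pi_H$. Decomposing by the first time $\Pi_t<1/2$ gives
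$$\Pr\nolimits_*(\mathcal G^c)=\sum_t\mathbb E[\Pi_t\mathbf 1\{\text{the first such time is }t\}]\le1/2.$$
Harris's (1960) inequality states that bounded, coordinatewise nondecreasing functions of independent real variables are nonnegatively correlated. Apply it under $\Pr_*$ to $\mathbf 1_{\mathcal G}$ and $(1-x/Z)_+$. By Equation (9),
$$\tfrac12h(x)\le\mathbb E_*[(1-x/Z)_+\mathbf 1_{\mathcal G}]\le\mathbb E(\Pi_H-x)_+\le\mathbb E_P(e\Lambda-x)_+.$$
At $x=eB(p)$, the last term is at most $ep$. Equation (10) now gives Equation (4).

**Step 3: count the calls.** Let $f_b(u)=(R+1)\binom Rbu^b(1-u)^{R-b}$, which is a probability density on $[0,1]$. The factorial moments of a binomial variable give
$$\frac1{R+1}\sum_bf_b(u)=1,\qquad \frac1{R+1}\sum_bw_R(b)f_b(u)=\ell(u). \tag{12}$$
Jensen's inequality, applied to Equation (12) and to the rounding, yields $\mathbb E\sqrt{W_t}\le\rho$. Since $Z_t\ge\max(\Pi_t,1/2)\ge\sqrt{\Pi_t/2}$,
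$$\Pr(X_t>0)=\mathbb E[\Pi_t/Z_t]\le\sqrt2\,\rho^t.$$
An episode uses at most $\sum_tR_t\mathbf 1\{X_t>0\}$ calls. The mean of this sum is at most $2\sqrt2(M-1)/(1-\rho)^3$. By Minkowski's inequality, its second moment is also bounded uniformly in $H$. Chebyshev's inequality then shows that $n$ episodes use $O(n)$ calls, except with probability $O(1/n)$.

**Step 4: specialize to pure selection.** For $\epsilon=1$, the variables $-M\log u_t$ are independent standard exponentials under $Q$. If $\Gamma$ is their sum, then $\log\Lambda=HD+\sigma(H-\Gamma)$. For $s\ge0$,
$$\log\mathbb E_Qe^{s(H-\Gamma)}=H(s-\log(1+s))\le Hs^2/2.$$
Chernoff's bound gives $B(p)\le\exp(HD+\sigma\sqrt{2H\log(1/p)})$. Taking $p=\delta/(11m)$ in Equation (4) proves Equation (5), because $e/6+2e/11<1$. This proves Theorem 1. ∎

### A.4 Why the calibration rules cover

**Idea.** Compare each correction with one whose coverage is classical.

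Extend the log to an infinite stream. By Theorem 1, its first $m$ outputs have i.i.d. target errors. Their $j$th order statistic $E_{(j)}$ is at most $q_j$. For $j\le m$, the variable $F(E_{(j)})$ is stochastically at least the $j$th of $m$ uniform order statistics. The latter has mean $j/(m+1)$ and falls below $1-\alpha$ with probability $\Pr(\mathrm{Binomial}(m,1-\alpha)\ge j)$, as in Wilks (1941). The case $j>m$ is immediate. This proves parts 1 and 2 of Theorem 2.

For part 3, let $P_0$ be the law of an episode and its auxiliary randomness. Since $\mathbb E\omega=1-\beta$, the measure $P_1=\omega P_0/(1-\beta)$ is a probability. Draw observation $n+1$ from $P_1$, and put $r=(1-\alpha)/(1-\beta)$.

Given the unordered collection of $n+1$ observations, each is the last one with probability proportional to its weight. The weighted $r$-quantile of all $n+1$ errors therefore covers $E_{n+1}$ with probability at least $r$ (Tibshirani et al., 2019). This quantile is at most $q_{\rm w}$, because $\omega_{n+1}\le x$. Finally, $XP_0\ge(1-\beta)P_1$, and $XP_0$ has trajectory marginal $P_\pi^H$. Target coverage is thus at least $(1-\beta)r=1-\alpha$. ∎

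### A.5 The upper bounds in Theorems 3–5

**Idea.** Abandonment matters mainly in the first few steps, so it does not disturb the normal approximation of the log-weight.

**Lemma 6.** *The distribution functions of $\log Z$ under $\Pr_*$ and of $\log\Lambda$ under $Q$ are uniformly within $O(H^{-1/2})$ of that of $\mathcal N(HD,H\sigma^2)$.*

*Proof.* We use the Berry–Esseen theorem for independent summands. It bounds the uniform error of the normal approximation by an absolute constant times the sum of third absolute central moments, divided by the total variance to the power $3/2$. Since $y|\log y|^3$ is bounded on $[0,C]$, the third moments here are bounded. This settles the claim for $\log\Lambda$.

Both $W_t$ and $\ell(U_t)$ have mean one, so Equation (11) gives
$$\mathbb E|W_t-\ell(U_t)|\le2(e^{a_t}-1)=O((t+1)^{-2}).$$
The functions $y\log y$ and $y\log^2y$ are Hölder continuous of order $3/4$ on $[0,C]$. Hence the first two $\Pr_*$-moments of $\log W_t$ differ from the $Q$-moments of $\log\ell(u_t)$ by $O((t+1)^{-3/2})$, which is summable.

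Put $\Sigma_t=\sum_{j=t}^{H-1}\log W_j$. Under $\Pr_*$, it has mean $(H-t)D+O(1)$ and variance $(H-t)\sigma^2+O(1)$. Berry–Esseen gives the claimed approximation for $\Sigma_0$. For $t\le H/2$, it also shows that $\Sigma_t$ lies in any interval of length $y$ with probability $O((1+y)/\sqrt H)$.

Unrolling the recursion for $Z$ gives $\Sigma_0\le\log Z\le\max_{t\le H}\Sigma_t$. So $\Sigma_0\le z<\log Z$ implies that, for some $t\ge1$,
$$z<\Sigma_t\le z-\log\Pi_t.$$
This event requires $\Pi_t<1$. The variable $\Pi_t$ is independent of $\Sigma_t$, and $\mathbb E_*\Pi_t^{-1/2}=\mathbb E\sqrt{\Pi_t}\le\rho^t$. Using $1+y\le2e^{y/2}$, the event has probability $O(\rho^t/\sqrt H)$ for $t\le H/2$. For $t>H/2$, it has probability at most $\rho^t$. Summing over $t$ proves the lemma. ∎

In particular, each of these logarithms lies in any unit interval with probability $O(H^{-1/2})$. We have
$$P(\Lambda>x)=\mathbb E_Q[\Lambda^{-1}\mathbf 1\{\Lambda>x\}],\qquad \mathbb E\min(X,x)^2=x\,\mathbb E_*e^{-|\log Z-\log x|}.$$
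Summing over unit intervals gives, uniformly in $x>0$,
$$P(\Lambda>x)=O\Big(\frac1{x\sqrt H}\Big),\qquad \mathbb E\min(X,x)^2=O\Big(\frac x{\sqrt H}\Big). \tag{13}$$
Also, $h(x)\le\Pr_*(Z>x)$. For each fixed $p\in(0,1)$, Lemma 6 therefore provides a constant $a$ such that, for large $H$,
$$h(e^aL_H(p))\le p-\frac2{\sqrt H},\qquad Q(\Lambda>e^{-a}L_H(p))\ge p+\frac2{\sqrt H}. \tag{14}$$

**Theorem 3.** Put $x=e^aL_H(p)$, $p'=p-2/\sqrt H$ and $n_0=\lceil x/p'\rceil$. Suppose $\Pr(T_1>n_0)>p'$. Then $c_{n_0}=\mathbb E\min(T_1,n_0)\ge x$, so $\Pr(T_1>n_0)=h(c_{n_0})\le p'$, a contradiction. Therefore
$$\Pr(T_m\le mn_0)\ge(1-p')^m\ge1-\delta+\Omega(H^{-1/2}).$$
These episodes use $O(n_0)$ calls, except with probability $O(1/n_0)$. That probability is exponentially small, so the surplus absorbs it.

**Theorem 4.** Use $R$ competitors at every step, with no rounding or abandonment, so that $X=Z=\Pi_H$. Equation (9) and Appendix A.2 still apply. Under $\Pr_*$, the $\log W_t$ are i.i.d. with mean $D_R$. Hence $h(e^{H(D_R+\eta)})\to0$ for every $\eta>0$. By Equation (10), $\lceil e^{H(D_R+2\eta)}\rceil$ episodes suffice for large $H$.

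Strict convexity of $y\log y$ in Equation (12) gives $D_R>D$. The coupling in Appendix A.3 gives $\mathbb E|w_R(b)-\ell(U)|\le2(e^{(M-1)/R}-1)$, so $D_R\to D$.

**Theorem 5.** Take $x=e^aL_H(\xi)$ and $n=\lceil K\sqrt H\,x\rceil$, with a constant $K\ge2$. Then $\beta\le\xi-2/\sqrt H$, and $r=(1-\alpha+H^{-1/2})/(1-\beta)<1$.

By Equation (9), the function $F_x(y)=\mathbb E[\omega\mathbf 1\{E\le y\}]$ is continuous and satisfies $F_x\le F\le F_x+\beta$. Its total mass is $1-\beta$, so we can choose $y_-<y_+$ with
$$F_x(y_-)=1-\alpha,\qquad F_x(y_+)=1-\alpha+2/\sqrt H.$$
The rule takes the smallest $y$ with $\sum_i\omega_i(\mathbf 1\{E_i\le y\}-r)\ge rx$. At $y_\pm$, this sum has mean $\pm n/\sqrt H$, of magnitude at least $Kx$. By Equation (13), its variance is $O(Kx^2)$.

Chebyshev's inequality gives $y_-<q_{\rm w}\le y_+$, except with probability $O(1/K)$. On this event,
$$1-\alpha\le F(q_{\rm w})\le1-\alpha+2/\sqrt H+\beta\le1-\alpha+\xi.$$
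Choose $K$ so that the failure probability is at most $\delta/2$. Return $+\infty$ if the $O(n)$ call budget is exceeded, which has probability $O(1/n)$. Equation (8) follows for large $H$.

### A.6 Instances that hide the ranks

**Idea.** Give each state its own random scale of actions. An action then reveals almost nothing about its quantile until it is compared with competitors.

We use Lemma 2.4 of Gravin et al. (2023). *For every $N$ and $\eta>0$, there is a random strictly increasing map $\phi:\{1,\dots,N\}\to\mathbb N$ such that the laws of $\phi(I)$ and $\phi(I')$ are within total variation $\eta$ whenever $|I|=|I'|$.* We take $\eta=1/N$.

Fix $H$, finite budgets and a procedure. Write $o_N(1)$ for a term that vanishes as $N\to\infty$ with these fixed. Define a random instance as follows.

- Actions are integers, $g(s,a)=a$, and episodes last $H$ steps.
- A state consists of a label and the list of actions taken so far. The label is drawn uniformly from $\{1,\dots,N\}$ at reset.
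- Each state $s$ has an independent copy $\phi_s$ of $\phi$. A behavior action is $\phi_s(\lceil NU\rceil)$, with a fresh uniform $U$.

Call the uniforms behind an episode's actions its *latent vector* $u$. It has law $P$ under behavior. Because the maps are increasing, giving it law $Q$ generates a target trajectory. Given the maps, the trajectory determines $\bar u=\lceil Nu\rceil/N$. Rewards are specified in Appendix A.7.

**Lemma 7.** *Average over the maps. Each of the following holds after a change of $o_N(1)$ in total variation.*

1. *The logged states and actions are independent of the latent vectors. The sampler can be simulated by opening episodes, where opening an episode reveals its latent vector. Each call opens at most one episode.*
2. *Suppose $R$ competitors are revealed at every logged state. The ranks $b_{it}$ are i.i.d. uniform. Given everything revealed, the latent coordinates $U_{it}$ are independent with densities $f_{b_{it}}$.*

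*Proof.* The $n$ labels are distinct, except with probability at most $n^2/N$. The $nH$ logged states are then distinct and have independent maps.

For part 1, condition on the latent vectors and generate the actions in order. Each has law within $1/N$ of that of $\phi(1)$. Replacing them by independent copies of $\phi(1)$ costs at most $nH/N$ and makes them independent of the latent vectors.

In the original experiment, given the log and the latent vectors, the families of maps at different labels are independent. The law of the family at episode $i$'s label depends only on that episode and its latent vector. Families at unused labels keep their prior law. A simulator can therefore open an episode at the first call with its label, draw that family, and answer all calls there. Running this simulator after the replacement cannot increase total variation.

For part 2, give the competitors latent uniforms too. With probability $1-o_N(1)$, the $R+1$ indices at each state are distinct. Given the uniforms, the set of action values at a state is then within $1/N$ in law of $\phi(\{1,\dots,R+1\})$. Replace these sets by independent copies. What is revealed now depends only on independent noise and the ordering of the uniforms at each state. Given the orderings, $U_{it}$ is the $(b_{it}+1)$th smallest of $R+1$ uniforms, which has density $f_{b_{it}}$. ∎

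### A.7 The lower bounds in Theorems 3–5

**Idea.** A procedure must find episodes that are likely under the target and rare in the log. It needs a sampler call to recognize one.

For the two sampling bounds, attach a fixed reward to each final state–action pair, drawn independently and uniformly from $[0,1]$. All other rewards are zero. These rewards are independent of the maps and the latent vectors, so Lemma 7 still applies.

Call a trajectory *feasible* if it has positive probability in the instance. Almost surely, every feasible output is a logged episode. Otherwise the procedure would have guessed an unseen continuous reward.

**Theorem 3.** Let $A=\{\Lambda>x\}$. Since $\Lambda$ is continuous with an atomless law, the event $\bar u\in A$ has probabilities tending to $P(A)$ and $Q(A)$ under the two laws.

Consider the event that some output is feasible and has $\bar u\in A$. For $m$ independent target trajectories, its probability is $1-(1-Q(A))^m+o_N(1)$. In Lemma 7(1), let the procedure also open every logged episode that it outputs. It opens at most $\min(n,k+m)$ episodes, and each newly opened vector has law $P$ given the past. A union bound and $N\to\infty$ give
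$$\min(n,k+m)\,P(A)\ge1-(1-Q(A))^m-\delta. \tag{15}$$
If $\mu$ is known, a union bound over the whole log gives the same inequality with $n$ in place of the minimum.

Take $x=e^{-a}L_H(p)$. By Equation (14), the right side of Equation (15) is $\Omega(H^{-1/2})$. By Equation (13), $P(A)=O(1/(\sqrt H L_H(p)))$. This proves part 2.

For Equation (7), take $x=B(4\delta/m)$. Then $P(A)\le4\delta/(mx)$, and the right side of Equation (15) is at least $1-e^{-4\delta}-\delta\ge3\delta/2$. ∎

**Theorem 4.** Give the procedure all $R$ competitors at every logged state. Fix $\eta>0$ and a polynomial $\psi$, and put
$$\bar\psi=\int_0^1\psi\ell,\qquad v(b)=\int_0^1\psi f_b.$$
Under $Q$, Chebyshev's inequality gives $H^{-1}\sum_t\psi(u_t)\ge\bar\psi-\eta$ with probability $1-O(1/H)$. Replacing $u$ by $\bar u$ changes this average by $O(1/N)$. Hence, with probability at least $1-\delta-O(1/H)-o_N(1)$, the first output is a logged episode $I$ with
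$$H^{-1}\sum_t\psi(U_{It})\ge\bar\psi-2\eta.$$
The index $I$ depends only on the revealed data and the procedure's own randomness. By Lemma 7(2) and Chebyshev's inequality, this average is within $\eta$ of $H^{-1}\sum_tv(b_{It})$, except with probability $O(1/H)$. Letting $N\to\infty$ yields, for i.i.d. uniform ranks,
$$\Pr\Big(\max_{i\le n}\frac1H\sum_tv(b_{it})\ge\bar\psi-3\eta\Big)\ge1-\delta-O(1/H). \tag{16}$$
The implied constant does not depend on $n$. We now choose $\psi$, using the fact that $f_0,\dots,f_R$ form a basis of the polynomials of degree at most $R$.

Suppose $R<M-1$. Let $\psi$ be $\ell$ minus its $L^2[0,1]$ projection onto this space. It is nonzero because $\ell$ has degree $M-1$. Then $v=0$ and $\bar\psi=\int\psi^2>0$. For $\eta<\bar\psi/3$, the left side of Equation (16) is zero. This is a contradiction for large $H$, whatever $n$ is.

Suppose $R\ge M-1$. The Gram matrix of the basis is invertible, so some polynomial $\psi$ has $v(b)=\log(w_R(b)+\eta)$ for all $b$. Equation (12) gives
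$$\bar\psi=\frac1{R+1}\sum_bw_R(b)v(b)\ge D_R.$$
Since $\mathbb Ee^{v(b)}=1+\eta$, Markov's inequality and a union bound show that the left side of Equation (16) is at most $n(1+\eta)^He^{-H(D_R-3\eta)}$. Thus $\liminf H^{-1}\log n_R(H)\ge D_R-4\eta$. Let $\eta\to0$. ∎

**Theorem 5.** We construct two environments whose logs look alike but which require different corrections. Let $A=\{u:\Lambda(\bar u)>e^{-a}L_H(\xi)\}$, and put
$$\zeta=P(A),\qquad \theta=\frac{Q(A)-\zeta}{1-\zeta},\qquad \gamma=\min(1-\alpha,\alpha-\xi)<1/2.$$
Take $H$ large and then $N$ large. Equations (13) and (14) give $\zeta=O(1/(\sqrt H L_H(\xi)))$, $\zeta<\gamma$ and $\theta>\xi$.

Let $\kappa_0$ be uniform on $[0,\gamma]$, and let $\kappa_1$ be uniform on $[1-\gamma,1]$. Take $G=0$ and let $Y_H$ be minus the final reward, so that the error equals that reward. In environment $j\in\{0,1\}$, draw this reward from $\kappa_j$ when $u\in A$. Otherwise draw it from $(\mathrm{Unif}[0,1]-\zeta\kappa_j)/(1-\zeta)$. Behavior errors are uniform in both environments, while the target errors have the continuous distribution functions
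$$F_j(y)=(1-\theta)y+\theta\,\kappa_j([0,y]),\qquad 0\le y\le1.$$

No $y$ puts both $F_0(y)$ and $F_1(y)$ in $[1-\alpha,1-\alpha+\xi]$:

- If $y<\gamma$, then $F_1(y)<1-\alpha$.
- If $y>1-\gamma$, then $F_0(y)>1-\alpha+\xi$.
- Otherwise, $F_0(y)-F_1(y)=\theta>\xi$.

The $F_j$ do not depend on the maps. Equation (8) therefore forces the two laws of $q$, averaged over the maps, to be at least $1-2\delta$ apart in total variation.

Apply Lemma 7(1), generating the rewards from the latent vectors. The complete log now has the same law in both environments. Given the log, the latent vectors are independent. Each is a mixture of $P(\cdot\mid A)$ and $P(\cdot\mid A^c)$, and Bayes' rule puts weight at most $\zeta/\gamma$ on the first component.

We can thus couple the two runs so that each opening causes a disagreement with probability at most $\zeta/\gamma$. With $n$ episodes and $k$ calls, there are at most $\min(n,k)$ openings. Hence
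$$1-2\delta\le\min(n,k)\,\zeta/\gamma+o_N(1).$$
Letting $N\to\infty$ gives $\min(n,k)=\Omega(\sqrt H\,L_H(\xi))$. ∎
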